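# Intercept errors on the model-based ROC (mROC) plot: sharp bounds on the gap that a wrong baseline risk can create

Claude

*Autonomous unpublished manuscript*

## Abstract

**Background:** A gap between the ROC curve of a risk prediction model and its model-based ROC (mROC) curve signals miscalibration. Published simulations suggest that a wrong intercept produces almost no gap. We ask how much of a gap the intercept alone can explain.

**Methods:** We maximize the gap over all distributions of predicted risk (case-mixes). We also derive the joint limiting distribution of the two components of the mROC calibration test, for untied predictions, under calibration and under local intercept errors.

**Results:** Let $B$ be the area between the curves, $A$ the absolute mean calibration error, $q$ the event rate, and $mAUC$ the area under the mROC curve. If only the intercept is wrong, on the logit, probit or complementary log-log scale, then $B\le A\,(mAUC-\tfrac12)/\min(q,1-q)$. An error of size $a$ on the logit scale gives $B\le\tfrac12\tanh(|a|/4)$ and moves the logit of $2AUC-1$ by at most $|a|$. The constants in these bounds cannot be improved. Under calibration, the two components of the test are asymptotically independent exactly when the limiting case-mix is a beta distribution or a point mass. Against local logit intercept errors, and as the significance level tends to zero, the efficiency of the ROC component relative to the mean component has supremum 3/4 over case-mixes.

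**Conclusion:** A wrong intercept can visibly separate the two curves, but only within limits that can be computed from routinely reported summaries.

## Background

When a risk prediction model is taken to a new population, its discrimination can change because the patients differ or because the model is wrong. Case-mix-corrected benchmarks (1) and the model-based c-statistic (2) were designed to tell these causes apart. Sadatsafavi, Saha-Chaudhuri and Petkau (3) carried the idea over to the whole ROC plot. Their mROC curve is the ROC curve implied by the predicted risks themselves. For continuously distributed risks, they showed that equality of the two curves together with mean calibration is equivalent to moderate calibration (4). They built a two-part test on this equivalence.

An investigator who sees a gap between the curves must still decide what to repair. The cheapest repair is a new intercept. In the simulations of (3), which used a normal linear predictor, intercept errors left the curves almost identical, and the authors called for theory on this point. It is tempting to infer that a visible gap must come from something other than the intercept.

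The available evidence on this inference consists of examples. Stern (5) computed the dependence of the area under the curve (AUC) on mean risk in several parametric families. Tasche (6) showed by example that rescaling the odds need not preserve the implied AUC. Xu (7) noted the same dependence, and reported an AUC change of only 0.0034 over an intercept range of 1.73 in a mortgage portfolio. We know of no earlier sharp bound on the area between the curves that holds for every case-mix.

On the inferential side, Brownian limits are known for tests based on cumulative prediction errors (8,9). The bridge test of Sadatsafavi and Petkau (9) has two asymptotically independent components. For the mROC test, the dependence between the components has been handled by simulation (3).

In this work we determine how far an intercept error can separate the ROC and mROC curves. We answer first in terms of reported summary statistics, then in terms of the size of the error, and finally in terms of the power of the test.

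## Notation and context

Let $\pi^*$ be the predicted risk and $Y$ the binary outcome. By *case-mix* we mean the distribution $G$ of $\pi^*$ on $[0,1]$. It may be discrete, continuous or mixed. Put

$$\mu=E(\pi^*),\qquad V=E\{\pi^*(1-\pi^*)\},\qquad R^2=\frac{\operatorname{Var}(\pi^*)}{\mu(1-\mu)}=1-\frac{V}{\mu(1-\mu)}.$$

Here $R^2$ is the model-based version of the discrimination slope (10). The calibration function is $\pi(p)=P(Y=1\mid\pi^*=p)$, and the event rate is $q=E(Y)$. Throughout, we assume $V>0$ and $0<q<1$.

We index individuals by their rank $u\in(0,1)$. Let $z(u)$ be the right-continuous quantile function of $G$, and let $c(u)=\pi(z(u))$. The distribution functions of rank among cases and controls, and their model-based versions, are

$$F_1(u)=\frac{\int_0^u c}{q},\quad F_0(u)=\frac{\int_0^u(1-c)}{1-q},\quad \bar F_1(u)=\frac{\int_0^u z}{\mu},\quad \bar F_0(u)=\frac{\int_0^u(1-z)}{1-\mu}.$$

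The ROC curve is traced by $(1-F_0,1-F_1)$, and the mROC curve by $(1-\bar F_0,1-\bar F_1)$. Ties therefore give straight segments, as usual. The quantities tested in (3) are

$$A=|q-\mu|,\qquad B=\int_0^1|ROC(t)-mROC(t)|\,dt,$$

with sample versions $A_n$ and $B_n$. We write $D=2AUC-1$ and $\bar D=2\,mAUC-1$.

An *intercept error of size $a$* means that $\operatorname{logit}\pi(p)=\operatorname{logit}p+a$, with risks of 0 and 1 left fixed.

## The largest gap compatible with a given mean calibration error

Our first bound does not depend on the link function. Call $\pi$ *bowed* if $\pi(0)=0$, $\pi(1)=1$, and $\pi$ is either concave or convex.

Suppose that the inverse link $H$ is a distribution function with a positive log-concave density. A shift gives $\pi(p)=H(H^{-1}(p)+a)$. Its derivative at $p=H(x)$ is $H'(x+a)/H'(x)$, which is monotone in $x$. Shifts on the logit, probit and complementary log-log scales are therefore all bowed.

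**Theorem 1.** *For every case-mix and every bowed calibration function,*

$$B\ \le\ A\,\frac{mAUC-\frac12}{\min(q,1-q)},$$

*and $D$ lies between the endpoints*

$$\bar D\,\frac{\mu}{q}\qquad\text{and}\qquad\bar D\,\frac{1-\mu}{1-q}.$$

*For any prescribed $\mu,q,\bar D\in(0,1)$, each endpoint that is below 1 is attained by an intercept error on a two-point case-mix. If both are below 1, the bound on $B$ is attained as well.*

The proof is in ***Supplementary Material – Section 1***. The interval for $D$ can also be deduced from the classical Lorenz ordering of transformed variables (11,12), because $(1-\mu)\bar D$ and $\mu\bar D$ are the Gini indices of $\pi^*$ and $1-\pi^*$. The bound on $B$ needs a further argument, because the curves may cross and their signed differences then cancel in the AUC.

Theorem 1 also applies to the empirical distribution of predicted risks. Updating the intercept to match the observed event rate leaves the empirical ROC curve unchanged. By the triangle inequality, *the update changes $B_n$ by at most the sample value of the bound.* This statement involves no asymptotics.

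## The largest gap produced by a given intercept error

**Theorem 2.** *For every case-mix, an intercept error of size $a$ gives*

$$B\ \le\ \tfrac12\tanh\!\left(\frac{|a|}{4}\right).$$

*If the case-mix is not a point mass, then $D,\bar D\in(0,1)$ and*

$$|\operatorname{logit}D-\operatorname{logit}\bar D|\ \le\ |a|.$$

*For every $a$, the first bound is the supremum of $B$ over case-mixes. For every $a$ and every prescribed $\bar D\in(0,1)$, the difference of logits comes arbitrarily close to each of $a$ and $-a$.*

The proof is in ***Supplementary Material – Section 2***. For instance, predicted odds that are wrong by a factor of two can open a gap of nearly 0.086, and no more.

A stylized example shows that the limits can be approached without risks of exactly 0 or 1. Suppose that 99% of patients have a predicted risk of 0.01 and the remaining 1% have a predicted risk of 0.9. Such a case-mix could arise from a rare, highly penetrant mutation. Here $mAUC=0.738$.

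- If the true odds are twice the predicted odds, the AUC is 0.663.
- If they are half the predicted odds, the AUC is 0.810.

Theorem 2 allows the range 0.656 to 0.822. In both scenarios the odds ratio in the model is exactly right. For comparison, halving the regression coefficient in the normal example of (3) lowers the AUC from 0.740 to 0.641.

## The connection between the two components of the mROC test

We now turn to sampling variation. For each $n$, let the predicted risks be fixed, distinct and in $(0,1)$, with empirical distribution converging weakly to $G$. This holds almost surely under random sampling from a continuous $G$. Let the outcomes be independent, with an intercept error of size $\delta/\sqrt{nV}$. Calibration corresponds to $\delta=0$. Define

$$K(u)=\frac1V\int_0^u z(1-z),\qquad \Delta=K-(1-z)\bar F_1-z\bar F_0 .$$

**Theorem 3.** *In this setting,*

$$\sqrt{\frac nV}\,\Big(A_n,\ \mu(1-\mu)B_n\Big)\ \Rightarrow\ \left(|Z+\delta|,\ \int_0^1\big|W^0(K(u))+(Z+\delta)\Delta(u)\big|\,du\right),$$

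*where $Z$ is standard normal and $W^0$ is an independent Brownian bridge. For $\delta=0$, the two limits are independent if $G$ is a beta distribution or a point mass. For every other $G$ they are strictly positively correlated.*

The proof is in ***Supplementary Material – Section 3***. The function $\Delta$ carries the mean calibration error into the ROC plot. It vanishes exactly for the case-mixes named in the theorem. For those, a local intercept error has no effect on the limiting distribution of $B_n$.

To measure this effect in general, consider the two limiting level-$\alpha$ tests, each rejecting for large values of its statistic. Fix a power $\beta\in(0,1)$. Let $\delta_A$ and $\delta_B$ be the infima of the values $\delta\ge0$ at which the tests reach that power, with $\inf\emptyset=\infty$. Put

$$\mathrm{Eff}=\lim_{\alpha\to0}(\delta_A/\delta_B)^2 .$$

This is the limiting Pitman efficiency (13) of the ROC equality test relative to the mean calibration test. The latter is the score test for the intercept.

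**Theorem 4.** *In the setting of Theorem 3, $\mathrm{Eff}$ exists, does not depend on $\beta$, and satisfies*

$$\mathrm{Eff}\ \le\ \frac{3R^4}{1+3R^4}\ <\ \frac34 .$$

*It is zero exactly when $G$ is a beta distribution or a point mass. The same upper bound holds for the squared correlation in the joint limiting null distribution of $n^{-1}\sum(Y_i-\pi_i^*)$ and $AUC_n-mAUC_n$. For every $\mu,R^2\in(0,1)$, a two-point case-mix gives both quantities the value $3R^4/(1+3R^4)$.*

The proof is in ***Supplementary Material – Section 4***. For a standard normal linear predictor $L$, we have $R^2=E\tanh^2(L/2)\le1/4$, so $\mathrm{Eff}\le3/19$. This agrees with the low power seen in (3). For some strongly discriminating models, however, the ROC equality test detects a pure intercept error with nearly three quarters of the efficiency of the score test.

## Application

Sadatsafavi et al (3) validated two models for exacerbations of chronic obstructive pulmonary disease in 832 patients. ***Table 1*** applies Theorem 1 to their reported, rounded summaries. No individual data are needed.

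***Table 1:*** Reported summaries, and the limits that they imply for a pure intercept error

| | All exacerbations | Severe exacerbations |
|---|---|---|
| Event rate | 0.546 | 0.088 |
| $A_n$ (risks overestimated) | 0.125 | 0.019 |
| $mAUC$ | 0.65 | 0.707 |
| Largest $B$ from the intercept alone | 0.041 | 0.045 |
| Reported $B_n$ | 0.082 | 0.022 |
| Range of AUC from the intercept alone | 0.61 to 0.68 | 0.70 to 0.75 |
| Reported AUC | 0.56 | 0.69 |

For all exacerbations, the reported gap is twice the bound. Whatever the individual predictions were, an intercept update would leave a gap of at least about 0.04 in this sample.

For severe exacerbations, the gap is within the bound and the AUC is about 0.01 below the range. These comparisons are descriptive, because the empirical ROC curve also contains sampling noise.

## Discussion

We have found sharp limits on the effect of an intercept error on the mROC plot. The near-agreement of the curves in earlier simulations depends on the case-mix that was simulated. With other case-mixes, a gap can resemble that of an overfitted model even though every odds ratio is correct.

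Theorem 1 offers a simple aid to interpretation. The value of $A\,(mAUC-\tfrac12)/\min(q,1-q)$ can be reported next to $B$. A population gap above it excludes every bowed calibration function, and hence every intercept error on the usual scales. A gap below it does not show that the intercept is the only problem.

Theorem 3 also relates the mROC test to the bridge test (9). Both rest on the same Brownian bridge, but the mROC process contains the additional term $(Z+\delta)\Delta$. This term is the sole source of asymptotic dependence between $A_n$ and $B_n$.

These results have limits. The bounds describe worst cases. Our extremal case-mixes have two points, one of them at risk 0 or 1. Continuous case-mixes on $(0,1)$ come arbitrarily close to them, but a typical case-mix may fall far short. Theorem 4 concerns local errors and small significance levels, and does not give finite-sample power. Corresponding bounds for categorical and censored outcomes remain to be found.

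# Supplementary Material

Three observations are used repeatedly.

*Relabelling.* Exchanging cases and controls replaces $z(u)$ by $1-z(1-u)$ and $\pi(p)$ by $1-\pi(1-p)$. It preserves $A$, $B$, $D$ and $\bar D$. It replaces $(\mu,q,a)$ by $(1-\mu,1-q,-a)$, and exchanges concave and convex calibration functions.

*Continuity.* Suppose that $z_k\to z$ almost everywhere (a.e.) and that the intercept error is fixed. Then the four distribution functions converge uniformly. The two monotone curves converge at their continuity points, and hence in $L^1$. Every quantile function is the a.e. limit of smooth, strictly increasing functions from $[0,1]$ into $(0,1)$.

*The two-point case-mix.* For $m,p\in(0,1)$, let $G_{m,p}$ put mass $m$ at $p$ and mass $1-m$ at 1. Under an intercept error, the curves for $t>0$ are $mROC(t)=\bar D+(1-\bar D)t$ and $ROC(t)=D+(1-D)t$, with

$$\mu\bar D=qD=1-m,\qquad \frac{\bar D}{1-\bar D}=\frac{1-m}{mp},\qquad \frac{D}{1-D}=\frac{1-m}{m\pi(p)},\qquad B=\frac{|D-\bar D|}2.\tag{S1}$$

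## Section 1: Bounds in terms of the mean calibration error

Consider the hybrid curve $(1-\bar F_0,1-F_1)$, which pairs the actual cases with the model-based controls. Let $\tilde D$ be twice the area under it, minus 1.

**Lemma 1:** If $\pi$ is bowed and concave, then $F_1\ge\bar F_1$, $F_0\ge\bar F_0$, and

$$\tilde D\ \ge\ \mu\bar D+(1-q)D.$$

**Proof:** For $s<t$, concavity and the endpoint values of $\pi$ give

$$c(s)z(t)-z(s)c(t)\ge0,\qquad \{1-c(s)\}\{1-z(t)\}-\{1-z(s)\}\{1-c(t)\}\ge0.$$

The integrals of the left sides over $s<u<t$ are $q\mu\,(F_1-\bar F_1)(u)$ and $(1-q)(1-\mu)(F_0-\bar F_0)(u)$. This proves the first two claims.

Define the antisymmetric form $\langle f,g\rangle=\iint\operatorname{sgn}(u-v)f(u)g(v)\,du\,dv$. The area under each curve is the probability that a case outranks a control, so

$$\bar D=\frac{\langle z,1\rangle}{\mu(1-\mu)},\qquad D=\frac{\langle c,1\rangle}{q(1-q)},\qquad \tilde D=\frac{\langle c,1-z\rangle}{q(1-\mu)}.$$

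Therefore

$$q(1-\mu)\{\mu\bar D+(1-q)D-\tilde D\}=q\langle z,1\rangle+\langle c,z\rangle+\mu\langle1,c\rangle.\tag{S2}$$

We evaluate the right side by the three-function case of de Bruijn's identity (14). For distinct $u_1,u_2,u_3$, the sum

$$\operatorname{sgn}(u_2-u_1)+\operatorname{sgn}(u_3-u_2)+\operatorname{sgn}(u_1-u_3)$$

is the sign of the permutation that sorts them. Multiply it by $z(u_2)c(u_3)$ and integrate over the unit cube. With $z_i=z(u_i)$ and $c_i=c(u_i)$, the right side of (S2) becomes

$$\iiint_{u_1<u_2<u_3}\big\{(z_3-z_2)c_1+(z_2-z_1)c_3-(z_3-z_1)c_2\big\}\,du_1\,du_2\,du_3 .$$

The integrand is nonpositive because $\pi$ is concave. ∎

**Proof of Theorem 1:** By relabelling, assume that $\pi$ is concave. Then $c\ge z$, so $A=q-\mu$.

By Lemma 1, each point of the hybrid curve is directly below a point of the mROC curve and directly to the right of a point of the ROC curve. The hybrid curve thus lies under both. Hence $P=\bar D-\tilde D$ and $Q=D-\tilde D$ are nonnegative, and $2B\le P+Q$. The last inequality of Lemma 1 gives

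$$2B\min(q,1-q)\le qP+(1-q)Q=q\bar D+(1-q)D-\tilde D\le(q-\mu)\bar D .$$

This is the bound on $B$.

We also have $\mu\bar D+(1-q)D\le\tilde D\le\min(D,\bar D)$. It follows that $\mu\bar D\le qD$ and $(1-q)D\le(1-\mu)\bar D$, which is the interval for $D$.

For attainment, take any $\mu,q,\bar D\in(0,1)$ with $\mu\bar D<q$. Put $m=1-\mu\bar D$ and $p=\mu(1-\bar D)/m$. Choose $a$ so that $\pi(p)=(q-\mu\bar D)/m$, which lies in $(0,1)$. Then $G_{m,p}$ has the prescribed $\mu$, $q$ and $\bar D$. By (S1), $D=\mu\bar D/q$ and $B=A\bar D/(2q)$.

Relabelling gives the other endpoint whenever it is below 1, with $B=A\bar D/\{2(1-q)\}$. One of these two values of $B$ equals the bound. ∎

## Section 2: Bounds in terms of the size of the intercept error

Put $D^+=2\int\max(ROC,mROC)-1$ and $D^-=2\int\min(ROC,mROC)-1$. Then $2B=D^+-D^-$, and both $D$ and $\bar D$ lie in $[D^-,D^+]$.

**Lemma 2:** Under an intercept error of size $a$,

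$$D^+(1-D^-)\ \le\ e^{|a|}\,D^-(1-D^+).$$

**Proof:** The claim is symmetric in $z$ and $c$ and is trivial for $a=0$, so assume $a>0$. By continuity, assume that $z$ is bounded away from 0 and 1. The four distribution functions are then bi-Lipschitz bijections of $[0,1]$. Put

$$\theta=e^a,\qquad\kappa=\theta-1,\qquad\gamma=\theta\,\frac{\mu(1-q)}{q(1-\mu)},\qquad\ell=\frac{(1-\mu)z}{\mu(1-z)} .$$

Let $\phi=F_1\circ F_0^{-1}$ and $\bar\phi=\bar F_1\circ\bar F_0^{-1}$, with inverses $\psi$ and $\bar\psi$. Thus $ROC(t)=1-\phi(1-t)$, and likewise for the mROC curve. Almost everywhere,

$$\bar\phi'=\ell\circ\bar F_0^{-1},\qquad\phi'=\gamma\,\ell\circ F_0^{-1},\qquad\bar\psi'=\frac1{\ell\circ\bar F_1^{-1}},\qquad\psi'=\frac1{\gamma\,\ell\circ F_1^{-1}} .$$

Since $\ell$ is nondecreasing, $\phi$ and $\bar\phi$ are convex. Lemma 1 gives $F_j^{-1}\le\bar F_j^{-1}$ for $j=0,1$, so

$$\phi'\le\gamma\bar\phi',\qquad\psi'\ge\bar\psi'/\gamma.\tag{S3}$$

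Integrating the first inequality shows that $\gamma\ge1$. The function $\phi^*=\max(\phi,\bar\phi)$ is convex and has integral $(1-D^-)/2$.

*Step 1: the area between successive crossings.* Let $(s_1,s_2)$ be a component of the open set $\{\phi\ne\bar\phi\}$. Let $y_1,y_2$ be the common values of the two functions at its ends.

Suppose that $\phi>\bar\phi$ on this component. By (S3), $\phi-y_1\le\gamma(\bar\phi-y_1)$ there, and so

$$\phi-\bar\phi\le(1-1/\gamma)(\phi-y_1).$$

Suppose instead that $\phi<\bar\phi$. By (S3), $s_2-\psi\ge(s_2-\bar\psi)/\gamma$ on $(y_1,y_2)$, and so

$$\psi-\bar\psi\le(1-1/\gamma)(s_2-\bar\psi).$$

Here $\int_{y_1}^{y_2}(s_2-\bar\psi)=\int_{s_1}^{s_2}(\bar\phi-y_1)$. In both cases, the area enclosed by the curves is at most $(1-1/\gamma)\int_{s_1}^{s_2}\phi^*$. Summing over components gives

$$D^+-D^-\le(1-1/\gamma)(1-D^-),\qquad\text{equivalently}\qquad D^+-D^-\le(\gamma-1)(1-D^+).\tag{S4}$$

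*Step 2: a point above both graphs.* A nonincreasing function $\chi$ with values in $[0,1]$ equals $P(T>u)$ a.e., for some random variable $T$ in $[0,1]$. Then $\int\chi\,dF_j=E\,F_j(T)$. By Jensen's inequality, $(\int\chi\,dF_0,\int\chi\,dF_1)$ lies in the epigraph of $\phi$. The same holds with bars. Put

$$x_j=\int(1-c)\,d\bar F_j,\qquad x_j'=\int(1-z)\,dF_j .$$

Then $(x_0,x_1)$ is in the epigraph of $\bar\phi$, and $(x_0',x_1')$ is in that of $\phi$.

Let $\omega=1+\kappa(1-c)=\theta/(1+\kappa z)$. Then $c=\omega z$ and $\theta(1-c)=\omega(1-z)$. Integration gives $q=\mu(1+\kappa x_1)$ and $\theta(1-q)=(1-\mu)(1+\kappa x_0)$. Hence

$$dF_j=\frac{\omega\,d\bar F_j}{1+\kappa x_j},\qquad x_j'=\frac{\theta x_j}{1+\kappa x_j},\qquad\gamma=\frac{1+\kappa x_0}{1+\kappa x_1}.$$

In particular, $x_0\ge x_1$. Now consider the point

$$(r_0,r_1)=\frac{(x_0,x_1)+\kappa x_0x_1\,(1,1)}{1+\kappa x_0x_1}=\frac{(1+\kappa x_0)(1+\kappa x_1)}{\theta(1+\kappa x_0x_1)}\,(x_0',x_1').$$

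The first expression is a convex combination of $(x_0,x_1)$ and $(1,1)$. The second is a convex combination of $(x_0',x_1')$ and $(0,0)$, because the denominator of its coefficient exceeds the numerator by $\kappa(1-x_0)(1-x_1)\ge0$.

The point therefore lies in both epigraphs, so $\phi^*(r_0)\le r_1$. By convexity, $\phi^*$ lies under the polygonal line through $(0,0)$, $(r_0,r_1)$ and $(1,1)$. The area under that line is $(1-r_0+r_1)/2$. Thus

$$D^-\ge r_0-r_1=\frac{x_0-x_1}{1+\kappa x_0x_1}\ge\frac{x_0-x_1}{1+\kappa x_1}=\frac{\gamma-1}{\kappa}.$$

With (S4), this yields $D^+-D^-\le\kappa D^-(1-D^+)$. Adding $D^-(1-D^+)$ to both sides proves the lemma. ∎

**Proof of Theorem 2:** For a point mass, both curves are the diagonal and $B=0$. Otherwise, both curves are concave and differ from the diagonal, so $D,\bar D>0$. Since $V>0$, a control outranks a case with positive probability, so $D,\bar D<1$.

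The left side in Lemma 2 is then positive. Hence $0<D^-\le D^+<1$ and

$$\operatorname{logit}D^+-\operatorname{logit}D^-\le|a|.$$

This gives the second bound. Two probabilities whose logits differ by at most $|a|$ differ by at most $\tanh(|a|/4)$, with equality at logits $\pm a/2$. This gives the first bound.

For sharpness, use $G_{m,p}$ and let $p\to0$, adjusting $m$ to keep $\bar D$ fixed. Then $\pi(p)/p\to e^a$. By (S1), $\operatorname{logit}D-\operatorname{logit}\bar D\to-a$. Applying this construction to $-a$ and relabelling gives the limit $+a$. Finally, the choice $\operatorname{logit}\bar D=a/2$ in the first construction gives $B\to\tfrac12\tanh(|a|/4)$. ∎

## Section 3: The joint limiting distribution and the beta case-mix

Order the sample by predicted risk. Let $z_n(u)=\pi^*_{\lceil nu\rceil}$ and $y_n(u)=Y_{\lceil nu\rceil}$, with integrals $\mu_n$ and $q_n$. Let $\bar F_{0n},\bar F_{1n}$ be the model-based distribution functions computed from $z_n$. Put

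$$N(u)=\int_0^u(y_n-z_n),\qquad\eta=N(1),\qquad v_n=\mu_n(1-\mu_n),\qquad h_n=(1-z_n)\bar F_{1n}+z_n\bar F_{0n}.$$

Weak convergence of the case-mix gives $z_n\to z$ a.e. Hence $h_n\to K-\Delta$ in $L^1$.

The outcomes are independent and bounded, and

$$E(Y_i)-\pi_i^*=\frac{\delta\,\pi_i^*(1-\pi_i^*)}{\sqrt{nV}}+O(1/n)$$

uniformly in $i$. The mean and variance functions of $\sqrt{n/V}\,N$ converge uniformly to $\delta K$ and $K$. The functional central limit theorem for independent summands, used for $\delta=0$ in (8,9), therefore gives

$$\sqrt{n/V}\,N\ \Rightarrow\ W\circ K+\delta K\quad\text{in }C[0,1],\tag{S5}$$

where $W$ is standard Brownian motion. In particular, $\sup|N|=O_p(n^{-1/2})$, and $q_n$ is bounded away from 0 and 1 with probability tending to one.

**Lemma 3:** In the setting of Theorem 3,

$$v_nB_n=\int_0^1|N-\eta h_n|+O_p(1/n),\qquad v_n(AUC_n-mAUC_n)=-\int_0^1(N-\eta h_n)+O_p(1/n).$$

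**Proof:** Drawing the sample mROC curve as a step function, as in (3), changes each area by at most

$$\frac{\sum\pi_i^*(1-\pi_i^*)}{2n^2v_n}\le\frac1{2n}.$$

We may therefore use linear interpolation. Apply the area-preserving linear map

$$(F_0,F_1)\mapsto\big((1-\mu_n)F_0+\mu_nF_1,\ F_0-F_1\big).$$

The mROC curve becomes $(u,\bar J_n(u))$, and the empirical ROC curve becomes $(u+\eta J_n(u),J_n(u))$, where

$$\bar J_n(u)=\frac{\int_0^u(\mu_n-z_n)}{v_n},\qquad J_n(u)=\frac{\int_0^u(q_n-y_n)}{q_n(1-q_n)}.$$

Both first coordinates increase strictly from 0 to 1. Hence

$$B_n=\int_0^1\big|J_n(u)-\bar J_n(u+\eta J_n(u))\big|\,\{1+\eta J_n'(u)\}\,du.$$

The same formula without the absolute value gives $AUC_n-mAUC_n$. The last factor is $1+O_p(n^{-1/2})$, uniformly in $u$.

We have $q_n(1-q_n)J_n=v_n\bar J_n+\eta u-N$ and $q_n(1-q_n)=v_n+(1-2\mu_n)\eta-\eta^2$. Thus, uniformly in $u$,

$$v_n(J_n-\bar J_n)=\eta u-N-(1-2\mu_n)\eta\bar J_n+O_p(1/n).$$

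Extend $z_n$ by constants outside $(0,1)$. Since $|J_n|\le1$ and $z_n$ is monotone,

$$v_n\{\bar J_n(u+\eta J_n(u))-\bar J_n(u)\}=\eta J_n(u)\{\mu_n-z_n(u)\}+r(u),$$

where $|r(u)|\le|\eta|\{z_n(u+|\eta|)-z_n(u-|\eta|)\}$. It follows that $\int|r|\le2\eta^2$.

Subtract the second expansion from the first. Up to an $L^1$ error of $O_p(1/n)$,

$$v_n\{J_n-\bar J_n(u+\eta J_n)\}=\eta\{u-(1-\mu_n-z_n)\bar J_n\}-N.$$

The expression in braces on the right equals $h_n$, because $u=\bar F_{1n}+(1-\mu_n)\bar J_n$ and $h_n=\bar F_{1n}+z_n\bar J_n$. ∎

**Lemma 4:** $\Delta=0$ a.e. if and only if $G$ is a beta distribution or a point mass.

**Proof:** Put

$$\bar J(u)=\bar F_0(u)-\bar F_1(u)=\frac{\int_0^u(\mu-z)}{\mu(1-\mu)}.$$

The product rule and the identity $V=(1-R^2)\mu(1-\mu)$ give, as measures on $(0,1)$,

$$d\Delta=R^2\,dK-\bar J\,dz.\tag{S6}$$

The function $\Delta$ is right-continuous, with $\Delta(0+)=0$. It therefore vanishes a.e. exactly when $\bar J\,dz=R^2\,dK$. For a point mass, both sides are zero.

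For other $G$, we reduce this equation to the classical Pearson equation for the beta density, which also underlies its Stein characterization (15). Here $R^2>0$, and the concave function $\bar J$ is positive on $(0,1)$. The equation forces $z$ to be continuously differentiable, with

$$z'=\frac{R^2z(1-z)}{V\bar J}.$$

Regard $\bar J$ as a given coefficient. The constants 0 and 1 solve this differential equation. By uniqueness, our nonconstant solution satisfies $0<z<1$, and so $z'>0$. In the variable $p=z(u)$, with $\nu=(1-R^2)/R^2$,

$$\frac{d\log\bar J}{dp}=\nu\,\frac{\mu-p}{p(1-p)},\qquad\text{so}\qquad\bar J\propto p^{\nu\mu}(1-p)^{\nu(1-\mu)}.$$

Because $\bar J$ vanishes at both ends, $p$ ranges over all of $(0,1)$. The density of $G$ is $1/z'$, which is proportional to $\bar J/\{p(1-p)\}$. Thus $G$ is $\mathrm{Beta}(\nu\mu,\nu(1-\mu))$.

Conversely, this beta distribution has $R^2=1/(1+\nu)$, and its density $g$ satisfies

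$$\int_0^p(\mu-x)g(x)\,dx=\frac{p(1-p)g(p)}{\nu}.$$

Hence $\bar Jz'=z(1-z)/\{\nu\mu(1-\mu)\}=R^2K'$. ∎

**Proof of Theorem 3:** Write $Z=W(1)$ and $W^0(t)=W(t)-tZ$. These are independent. By (S5), jointly in $\mathbb R\times L^1$,

$$\sqrt{n/V}\,(\eta,\ N-\eta h_n)\ \Rightarrow\ \big(Z+\delta,\ W^0\circ K+(Z+\delta)\Delta\big).\tag{S7}$$

Lemma 3 now gives the stated limit.

Let $\delta=0$. If $\Delta=0$ a.e., the two limits are independent. Otherwise, consider $M(x)=E\|W^0\circ K+x\Delta\|_1$. This function is even, convex and unbounded, so it is nondecreasing and nonconstant on $[0,\infty)$. The covariance of the two limits is then $\operatorname{Cov}(|Z|,M(|Z|))>0$. Lemma 4 completes the proof. ∎

## Section 4: The efficiency bound

Let $U$ have distribution function $K$. For an interval $I$, write $k_I=P(U\in I)$ and $\sigma_I^2=\operatorname{Var}(U\mid U\in I)$. The next lemma resembles the mean–mode inequality of Johnson and Rogers (16), in which the uniform distribution also produces the constant $\sqrt3$.

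**Lemma 5:** Let $z:[0,1]\to(0,1)$ be smooth and nondecreasing. If $\Delta$ vanishes at both ends of $I=(u_1,u_2)$, then

$$\Big|\int_I\Delta\Big|\le\sqrt3\,R^2k_I\sigma_I .$$

**Proof:** The density ratio $dK/d\bar F_1\propto1-z$ is nonincreasing, and $dK/d\bar F_0\propto z$ is nondecreasing. Hence $\bar F_1\le K\le\bar F_0$. By (S6),

$$\Big(\frac{\Delta}{1-z}\Big)'=\frac{R^2z}{V}-z'\,\frac{\bar F_0-K}{(1-z)^2}\le\frac{R^2z}V,$$

$$\Big(\frac\Delta z\Big)'=\frac{R^2(1-z)}V-z'\,\frac{K-\bar F_1}{z^2}\le\frac{R^2(1-z)}V .$$

Integrate the first inequality over $(u_1,u)$ and the second over $(u,u_2)$. This gives

$$-R^2z(u)\int_u^{u_2}(1-z)\ \le\ V\Delta(u)\ \le\ R^2\{1-z(u)\}\int_{u_1}^u z .$$

Let $f=z(1-z)\mathbf 1_I/(Vk_I)$ be the density of $U$ given $U\in I$. For $s<t$, the product $z(s)\{1-z(t)\}$ is at most each of $z(s)\{1-z(s)\}$ and $z(t)\{1-z(t)\}$. Therefore

$$\Big|\int_I\Delta\Big|\le\frac{R^2}V\iint_{u_1<s<t<u_2}z(s)\{1-z(t)\}\,ds\,dt\le\frac{R^2k_I}2\iint\min\{f(s),f(t)\}\,ds\,dt .$$

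Let $\lambda(y)$ be the Lebesgue measure of $\{f>y\}$, for $y>0$. The last double integral equals $\int\lambda^2$, and $\int\lambda=1$.

On any set of measure $\lambda$, the integral of the squared distance to a fixed point is at least $\lambda^3/12$. Applying this to each level set, about the mean of $f$, gives $\int\lambda^3\le12\sigma_I^2$. By the Cauchy–Schwarz inequality,

$$\int\lambda^2\le\Big(\int\lambda\int\lambda^3\Big)^{1/2}\le2\sqrt3\,\sigma_I .\qquad∎$$

**Proof of Theorem 4:** Let $X=W^0\circ K+Z\Delta$. This is a centred Gaussian element of $L^1(0,1)$, with covariance kernel

$$\Gamma(u,v)=K(\min(u,v))-K(u)K(v)+\Delta(u)\Delta(v).$$

For measurable $s$ with $|s|\le1$, put $S(u)=\int_0^us$. The first two terms of $\Gamma$ are the covariance of $\mathbf 1\{U\le u\}$ and $\mathbf 1\{U\le v\}$. Hence

$$\operatorname{Var}\int sX=\operatorname{Var}S(U)+\Big(\int s\Delta\Big)^2.\tag{S8}$$

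Let $\tau^2$ be the supremum of (S8) over such $s$. Taking $s=1$ shows that $\tau>0$.

*Step 1: a formula for the efficiency.* We use the following tail theorem (17). For a centred Gaussian element of a separable Banach space,

$$x^{-2}\log P(\|X\|>x)\to-\frac1{2\tau^2}\qquad(x\to\infty),$$

where $\tau^2$ is the supremum of the variances of linear functionals of norm at most one. The $1-\alpha$ quantile $t_\alpha$ of $\|X\|_1$ therefore satisfies $t_\alpha\sim\tau\sqrt{2\log(1/\alpha)}$.

If $\Delta=0$ a.e., the power of the ROC equality test does not depend on $\delta$. Then $\delta_B=\infty$ for $\alpha<\beta$.

Otherwise, $\|X+\delta\Delta\|_1$ differs from $\delta\|\Delta\|_1$ by at most $\|X\|_1$, whose distribution is free of $\alpha$ and $\delta$. Thus $\delta_B\|\Delta\|_1=t_\alpha+O(1)$. In the same way, $\delta_A\sim\sqrt{2\log(1/\alpha)}$. In both cases,

$$\mathrm{Eff}=\|\Delta\|_1^2/\tau^2 .$$

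Lemma 4 identifies the case-mixes for which this is zero.

*Step 2: the bound for smooth $z$.* Let $z$ be as in Lemma 5. Then $\Delta$ is continuous and vanishes at 0 and 1. Take $s=\operatorname{sgn}\Delta$. On each component $I$ of $\{\Delta\ne0\}$, the function $S$ has constant slope $\pm1$. The law of total variance gives $\operatorname{Var}S(U)\ge\sum_Ik_I\sigma_I^2$. By Lemma 5 and the Cauchy–Schwarz inequality,

$$\|\Delta\|_1^2\le3R^4\Big(\sum_Ik_I\sigma_I\Big)^2\le3R^4\operatorname{Var}S(U)\le3R^4\big(\tau^2-\|\Delta\|_1^2\big).$$

This rearranges to the bound on $\mathrm{Eff}$.

By Lemma 3, (S7) and (S8), the squared correlation in the theorem is

$$\frac{(\int\Delta)^2}{\operatorname{Var}U+(\int\Delta)^2}.$$

Lemma 5 with $I=(0,1)$ gives the same bound for it.

*Step 3: general $z$.* Approximate $z$ a.e. by functions as in Lemma 5. Then $R^2$ and $\operatorname{Var}U$ converge, $\Delta$ converges in $L^1(0,1)$, and $\Gamma$ converges in $L^1((0,1)^2)$. The last fact implies that $\tau^2$ converges. Both bounds pass to the limit. They are below $3/4$ because $V>0$ implies $R^2<1$.

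*Step 4: attainment.* Given $\mu,R^2\in(0,1)$, put $p=\mu(1-R^2)$ and $m=(1-\mu)/(1-p)$. The case-mix $G_{m,p}$ has these values of $\mu$ and $R^2$.

Here $U$ is uniform on $(0,m)$. Also $\Delta(u)=R^2u/m$ for $u<m$, and $\Delta(u)=0$ for $u>m$. The kernel $\Gamma$ is nonnegative, so $s=1$ maximizes (S8). Hence

$$\|\Delta\|_1=\int\Delta=\frac{R^2m}2,\qquad\tau^2=\frac{m^2}{12}+\frac{R^4m^2}4 .$$

The efficiency and the squared correlation both equal $3R^4/(1+3R^4)$. ∎
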